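# Tsirelson's Bound as a Semiparametric Efficiency Threshold under Verma Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma constraints lower the semiparametric efficiency bound for a causal mean. We ask whether they can lower it so far that an observational study estimates the mean outcome under a treatment more precisely than an experiment of the same size in which every unit receives that treatment. For the extended front-door model and its multi-stage versions, we show that they can, by an arbitrarily large factor, and we determine exactly when. Some design beats the experiment if and only if the Cauchy–Schwarz bounds on the covariance of two counterfactuals contradict one another. This never happens when the confounder is a classical latent variable or a quantum state. It always happens when the CHSH value $S$ exceeds Tsirelson's bound $2\sqrt2$. The variance then falls to at most $1-(S^2/8-1)^2$ times that of the experiment, and this factor is sharp. For one stage and a binary treatment, we find the best attainable variance under the mean-scale Verma restriction in closed form. We also show that a restricted class of designs characterizes macroscopic locality in two-setting scenarios, while general designs give a strictly stronger criterion.

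## 1 Introduction

A directed acyclic graph (DAG) with latent variables can restrict the observed law through conditional independences that appear only after reweighting. These Verma constraints define the nested Markov model (Verma and Pearl, 1990; Richardson et al., 2023). The same graph also imposes inequalities, of which Bell's are the best known. Efficiency theory normally disregards the inequalities, since they leave the dimension of the model unchanged (Evans, 2018).

The use of Verma constraints in estimation has advanced quickly. Liu et al. (2021) derived efficient estimators under a no-direct-effect assumption. Nabi, Guo and Liu (2026) described the orthocomplement of the tangent space under a general single constraint, and distinguished the full constraint from its mean-scale version. Wei (2026) obtained tangent spaces and efficient influence functions for all graphs with finite state spaces. These results show how to compute the efficiency bound, but not how low it can go. Reported gains range from a fraction of a percent to a factor of fifty.

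There is a natural benchmark. To learn the mean of a counterfactual $Y(m)$, one could give treatment $m$ to every unit and average the outcomes. Without constraints, no observational design does better (Hahn, 1998). A Verma constraint, however, makes units who received *other* treatments informative about $Y(m)$. Can they be more informative than units who received $m$? To our knowledge this has not been asked. The answer is governed by Tsirelson's bound on quantum correlations (Cirel'son, 1980).

Three lines of work in physics are close to ours. First, Renou et al. (2017) and Gill (2023) used no-signalling equalities as control variates when estimating Bell expressions. Second, Tsirelson-type bounds have been derived from limits on communication, measured by mutual information (Pawłowski et al., 2009; Pompili and Budroni, 2026) or by Fisher information (Carmi and Moskovich, 2015). Our criterion concerns ordinary estimation from independent observations. Third, Landau (1988) and Carmi and Cohen (2019) obtained quantum bounds by requiring intervals for an unobservable correlation to overlap. The moment matrices of Chen et al. (2016) contain a conditional form of that requirement. We borrow the overlap condition from these works. What is new is that its failure is equivalent to a gain over the experiment, and that the size of the gap determines the size of the gain.

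### Contributions and organization

We make four contributions. (i) We give a necessary and sufficient condition for beating the experiment, for any number of stages and treatments and an arbitrary outcome space. It implies a sharp ceiling on efficiency gains at latent-variable laws. (ii) For one stage and a binary treatment, we show that the best mean-scale variance is exactly $\cos^2(\delta/2)$ times the experimental variance, where $\delta$ is an angular gap between intervals. (iii) We deduce a sharp quantitative form of Tsirelson's bound. (iv) We identify macroscopic locality with the absence of a gain over a restricted class of designs, and show that general designs exclude more.

Section 2 fixes the setting. Section 3 contains the criterion and the closed form, and Section 4 relates them to nonlocal correlations. Section 5 gives examples and Section 6 concludes. The proofs are in the supplementary materials.

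## 2 Review of Essential Concepts

### 2.1 A review of the extended front-door model and its sequential versions

We observe independent copies of $O=(Z_1,L_1,\dots,Z_K,L_K,M,Y)\sim\mathbb P$. Every variable except $Y$ takes finitely many values, and we call $M$ the treatment. Put $H_j=(Z_1,L_1,\dots,Z_j,L_j)$. A *history* $v$ is a value of some $H_j$ with positive probability, and it is *complete* if $j=K$. The empty history is $\varnothing$, and $vzl$ extends $v$ by one stage.

The law $\mathbb P$ has two parts.

- The *design* $\lambda$ consists of the probabilities $\lambda(z\mid v)$ of the next $Z_j$ at incomplete histories and $\lambda(m\mid v)$ of $M$ at complete histories. All are strictly positive.
- The *box* consists of the probabilities $q(l\mid v,z)$ of the next $L_j$ and the laws $Q_{v,m}$ of $Y$ given a complete history $v$ and $M=m$.

The symbols $\mathbb E_{vz}$, $\operatorname{Var}_{vz}$ and $\operatorname{Cov}_{vz}$ refer to $L\sim q(\cdot\mid v,z)$.

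Let $\mathbb P_m$ be the law of $(H_K,Y)$ after fixing $M$ at $m$. For any history $v$, let $Q_{v,m}$ be the law of $Y$ given $v$ under $\mathbb P_m$. The *full model* imposes the Verma constraints $Z_j\perp\!\!\!\perp Y\mid H_{j-1}$ under every $\mathbb P_m$. Equivalently,
$$
Q_{v,m}=\mathbb E_{vz}\,Q_{vzL,m}\qquad\text{for all incomplete }v\text{ and all }z,m. \tag{1}
$$
This restricts only the box. The law $Q_m=Q_{\varnothing,m}$ is that of the counterfactual $Y(m)$. We write $Q_{v,m}k$ and $\sigma_{v,m}(k)$ for the mean and standard deviation of $k(Y)$ under $Q_{v,m}$.

For $K=1$ we write $(Z,A)=(Z_1,L_1)$ and drop $\varnothing$ from subscripts. This is the extended front-door graph, with edges $Z\to A\to M\to Y$, $Z\to M$ and $A\leftrightarrow Y$. A discrete baseline covariate is an additional first stage with $Z_1$ constant. The case $K=2$ is the sequential example of Nabi, Guo and Liu (2026).

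For real $Y$ with finite variance, the *mean-scale model* imposes (1) only on means. To treat both models together, let $\mathcal F_m=L^2(Q_m)$ in the full model and $\mathcal F_m=\operatorname{span}\{1,y\}$ in the mean-scale model. Bounds are always evaluated at a box satisfying (1). The two models coincide when $Y$ is binary.

### 2.2 A review of efficiency bounds

Fix a treatment $m_0$ and a function $g\in\mathcal F_{m_0}$. Our target and benchmark are
$$
\theta=Q_{m_0}g=\mathbb E[g(Y(m_0))],\qquad \sigma^2=\operatorname{Var}_{Q_{m_0}}(g)>0 .
$$
Tangent spaces are generated by submodels with density $1+ts+o(t)$ relative to $\mathbb P$, where $s$ is bounded and the remainder is uniform. The efficiency bound $V_\lambda$ is the variance of the unique influence function in the tangent space. Holding the box fixed, put $V_*=\inf_\lambda V_\lambda$.

The experiment that assigns $m_0$ to everyone produces data from $\mathbb P_{m_0}$. Its sample mean has asymptotic variance $\sigma^2$. This is efficient, because tilting $\mathbb P_{m_0}$ by a function of $Y$ preserves the constraints. We say that the box **beats the experiment** if $V_*<\sigma^2$.

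If the constraints are ignored, the bound for the adjustment formula is
$$
V^{\rm np}_\lambda=\operatorname{Var}(Q_{H_K,m_0}g)+\mathbb E\!\left[\frac{\sigma^2_{H_K,m_0}(g)}{\lambda(m_0\mid H_K)}\right]\ \ge\ \sigma^2 . \tag{2}
$$
Any gain over the experiment is therefore due to (1).

### 2.3 A review of nonlocal correlations

Call a box *quantum* if there are a unital C\*-algebra, states $\omega_v$ on it, and unital positive linear maps $F_m$ from bounded measurable functions of $y$ into it, such that
$$
Q_{v,m}k=\omega_v(F_mk),\qquad \omega_v=\mathbb E_{vz}\,\omega_{vzL}. \tag{3}
$$
This holds when the $L_j$ come from measurements on one part of an entangled system and $Y$ from a measurement on the other. Then $\omega_v$ is the conditional state of the second part.

A box is *classical* if it arises from a latent variable $U$ that determines every $Y(m)$, with $Z_j\perp\!\!\!\perp U\mid H_{j-1}$ and $M\perp\!\!\!\perp U\mid H_K$. Classical boxes are quantum: take the algebra of bounded functions of $U$, with $\omega_v=\mathbb E[\,\cdot\mid v]$ and $F_mk=k(Y(m))$.

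For $K=1$, equation (1) says that the box is no-signalling, with settings $(z,m)$ and outcomes $(A,Y)$. Given functions $f_z(A)$ and $b_m(Y)$ with values in $[-1,1]$, put
$$
C_{zm}=\mathbb E_z[f_z(A)\,Q_{zA,m}b_m],\qquad S=C_{00}+C_{01}+C_{10}-C_{11}.
$$
The CHSH value $S$ is at most $2$ for classical boxes (Clauser et al., 1969) and at most $2\sqrt2$ for quantum boxes (Cirel'son, 1980). It can reach $4$ under (1) alone (Popescu and Rohrlich, 1994).

Finally, a box with $K=1$ and finitely many outcomes is *macroscopically local* (Navascués and Wunderlich, 2010) if its covariances have a Gaussian model. This means that there are jointly Gaussian variables $G_z(f)$ and $G'_m(k)$, linear in $f$ and $k$. For each pair $(z,m)$, they must have the same covariance matrix as $f(A)$ and $k(Y)$ under those settings.

## 3 Efficiency Relative to the Experiment

### 3.1 A variational formula for the bound

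Let $\mathcal F=\prod_m\mathcal F_m$, and regard $g$ as an element of $\mathcal F$ that vanishes outside coordinate $m_0$. For $h\in\mathcal F$ put $\mu_v(h)=\sum_mQ_{v,m}h_m$. A *splitting* of $g$ assigns an element $h^v\in\mathcal F$ to each history so that
$$
h^\varnothing=g,\qquad h^{vzl}=h^{vz}\ \text{does not depend on }l,\qquad \sum_zh^{vz}=h^v .
$$
Let $q(v)$ be the product of the probabilities $q(l\mid\cdot)$ along $v$. By (1) and backward induction, every splitting gives an identification formula,
$$
\theta=\sum_{v\text{ complete}}q(v)\,\mu_v(h^v). \tag{4}
$$
Substitute empirical frequencies and cell means into (4). With $\Lambda_j=\prod_{i\le j}\lambda(Z_i\mid H_{i-1})$, the delta method shows that the resulting estimator has influence function
$$
\varphi_h=\sum_{j=1}^K\frac{\mu_{H_j}(h^{H_j})-\mu_{H_{j-1}}(h^{H_j})}{\Lambda_j}
+\frac{h^{H_K}_M(Y)-Q_{H_K,M}h^{H_K}_M}{\Lambda_K\,\lambda(M\mid H_K)} . \tag{5}
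$$

**Proposition 1** (Efficiency bound under the best design). *In either model, $V_\lambda=\inf_h\mathbb E\varphi_h^2$, the infimum being over splittings of $g$. Moreover $V_*=N_\varnothing(g)^2$, where $N_v(h)=\sum_m\sigma_{v,m}(h_m)$ for complete $v$, and otherwise*
$$
N_{vz}(h)^2=\operatorname{Var}_{vz}\mu_{vzL}(h)+\mathbb E_{vz}N_{vzL}(h)^2,\qquad
N_v(h)=\inf_{\sum_zh^z=h}\ \sum_zN_{vz}(h^z).
$$

The first assertion is a form of the projection results of Liu et al. (2021) and Nabi, Guo and Liu (2026). Appendix S1.1 gives a self-contained proof, including the required submodels.

### 3.2 An exact criterion

Fix $m\ne m_0$. For $k\in\mathcal F_m$ define $U^m_v(k)\in[-\infty,\infty)$ by backward recursion:
$$
\begin{aligned}
U^m_v(k)&=\sigma_{v,m_0}(g)\,\sigma_{v,m}(k) &&\text{for complete }v,\\
U^m_{vz}(k)&=\operatorname{Cov}_{vz}(Q_{vzL,m_0}g,\;Q_{vzL,m}k)+\mathbb E_{vz}U^m_{vzL}(k),\\
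U^m_v(k)&=\inf_{\sum_zk_z=k}\ \sum_zU^m_{vz}(k_z) &&\text{for incomplete }v.
\end{aligned}
$$
For a classical box, $U_v^m(k)$ is an upper bound on the covariance of $g(Y(m_0))$ and $k(Y(m))$ given $v$. The three lines use, in turn, the Cauchy–Schwarz inequality, the law of total covariance, and the fact that this covariance does not depend on $z$. So $U^m_\varnothing(0)<0$ means that these bounds contradict one another.

**Theorem 1** (Criterion for beating the experiment). *In either model $V_*\le\sigma^2$. The inequality is strict if and only if $U^m_\varnothing(0)<0$ for some $m\neq m_0$.*

Appendix S1.2 contains the proof. On the mean scale the criterion is a calculation with intervals.

**Corollary 1** (Interval form). *Consider the mean-scale model with $g=y$. For complete $v$, let $I_v$ be the interval with endpoints $\pm\sigma_{v,m_0}(y)\sigma_{v,m}(y)$. For incomplete $v$, averaging intervals endpoint by endpoint, put*
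$$
I_{vz}=\operatorname{Cov}_{vz}(Q_{vzL,m_0}y,\;Q_{vzL,m}y)+\mathbb E_{vz}I_{vzL},\qquad I_v=\bigcap_zI_{vz}.
$$
*The box beats the experiment if and only if one of these intersections is empty for some $m\ne m_0$.*

**Corollary 2** (Ceiling on the gain for classical and quantum boxes). *If the box is quantum, then $V_\lambda\ge\sigma^2$ for every design. If also $\lambda(m_0\mid v)\ge\epsilon$ at every complete history, then $V^{\rm np}_\lambda/V_\lambda\le1/\epsilon$. For $0<\epsilon<1$ this constant cannot be improved, even among classical boxes.*

Both corollaries are proved in Appendix S1.3.

**Remark 1** (*Bell violations do not suffice*). For classical boxes, $V_\lambda\ge\sigma^2$ reflects the familiar fact that coarsening the full data cannot add information. A quantum box that violates a Bell inequality has no such full data, yet it obeys the same bound.

### 3.3 The size of the gain under a mean-scale Verma restriction

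Let $K=1$. For $m\ne m_0$ and $k\in\mathcal F_m$, define
$$
c_z(g,k)=\operatorname{Cov}_z(Q_{zA,m_0}g,\;Q_{zA,m}k),\qquad
r_z(g,k)=\mathbb E_z[\sigma_{zA,m_0}(g)\,\sigma_{zA,m}(k)].
$$
Stratum $z$ confines the covariance of the two counterfactuals to $[c_z-r_z,\,c_z+r_z]$. When $\sigma_m(k)>0$, the best lower and upper bounds on their correlation are
$$
\kappa_-=\frac{\max_z(c_z-r_z)}{\sigma\,\sigma_m(k)},\qquad \kappa_+=\frac{\min_z(c_z+r_z)}{\sigma\,\sigma_m(k)} .
$$
Both lie in $[-1,1]$ by Cauchy–Schwarz. Define the *angular gap*
$$
\delta=\max\{0,\ \arcsin\kappa_--\arcsin\kappa_+\}.
$$

**Theorem 2** (Closed form for the best variance). *For $K=1$ and any such $k$,*
$$
V_*\le\sigma^2\cos^2(\delta/2).
$$
*Equality holds in the mean-scale model when $M$ is binary and $g=k=y$. In particular it holds in the full model when $M$ and $Y$ are binary.*

Appendix S1.4 contains the proof. The variables $Z$ and $A$ may have any finite number of levels. Since $\delta$ is symmetric in the two treatments, the equality case gives the same relative gain for both.

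## 4 Connections with Nonlocal Correlations

Throughout this section $K=1$ and the model is the full one.

**Theorem 3** (Tsirelson's bound as an efficiency threshold).

*(a) Suppose $S>2\sqrt2$, and take $m_0=0$ and $g=b_0$. Then $\sigma^2>0$ and*
$$
\frac{V_*}{\sigma^2}\le1-\left(\frac{S^2}{8}-1\right)^2 .
$$
*For every $S\in(2\sqrt2,4]$ some box attains equality.*

*(b) Suppose $M$ is binary, and $A$ and $Y$ are uniform on $\{-1,1\}$ under every setting. Then the box beats the experiment for $g=y$ if and only if it is not quantum.*

Appendix S1.5 contains the proof.

Call a design *$A$-blind* if $\lambda(m\mid z,a)$ does not depend on $a$. These are the designs of a Bell experiment. Under them, the Verma constraint reduces to the ordinary independence $Z\perp\!\!\!\perp Y\mid M$.

**Theorem 4** (Blind designs and macroscopic locality). *Let $Z$ and $M$ be binary, and let $A$ and $Y$ take any finite number of values. The box is macroscopically local if and only if $V_\lambda\ge\sigma^2$ for every $A$-blind design and every target $(m_0,g)$.*

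Appendix S1.6 contains the proof. Section 5.2 shows that designs depending on $A$ can beat the experiment at a macroscopically local box.

**Remark 2** (*Moment matrices*). For binary $M$ and $Y$, the condition $\delta=0$ is equivalent, by a Schur complement, to feasibility of the level-one assemblage moment matrices of Chen et al. (2016). Theorem 2 gives that semidefinite relaxation a statistical meaning.

## 5 Illustrative Examples

### 5.1 A noisy Popescu–Rohrlich box

Let $Z,M\in\{0,1\}$ and $A,Y\in\{-1,1\}$. Take $A$ uniform and $Q_{za,m}y=(-1)^{zm}\gamma a$, with $0\le\gamma\le1$. Then $S=4\gamma$, and the target $\mathbb E[Y(0)]$ has $\sigma^2=1$. The two intervals are $[2\gamma^2-1,\,1]$ and $[-1,\,1-2\gamma^2]$, so Theorem 2 gives
$$
V_*=\begin{cases}1,&\gamma\le1/\sqrt2,\\ 4\gamma^2(1-\gamma^2),&\gamma>1/\sqrt2.\end{cases} \tag{6}
$$

The optimal estimator is simple. Let $\hat\theta_{zm}$ be the $A$-adjusted estimate of $\mathbb E[Y(m)]$ in stratum $z$, and put
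$$
\hat\theta=\tfrac12(\hat\theta_{00}+\hat\theta_{10})-\tfrac w2(\hat\theta_{01}-\hat\theta_{11}).
$$
Let $Z$ be uniform and assign $M=0$ with constant probability $\epsilon$. By (5), the asymptotic variance is
$$
(1-w)^2\gamma^2+(1-\gamma^2)\left(\frac1\epsilon+\frac{w^2}{1-\epsilon}\right).
$$
For $1/\sqrt2<\gamma<1$, the choices $w=2\gamma^2-1$ and $\epsilon=1/(2\gamma^2)$ attain (6). Even with $\epsilon=1/2$, the best $w$ gives $4(1-\gamma^2)/(2-\gamma^2)$, which tends to zero as $\gamma\to1$. A study that gives the target treatment to half its units can thus be arbitrarily more precise than one that gives it to all.

The gain can also be invisible on the mean scale. Under $M=1$, replace $Y$ by $\xi(2+Y)$, where $\xi$ is an independent fair sign. Then $c_z(y,y)=0$, so the mean-scale model has $V_*=1$. The squared outcome recovers the original one, so the full model still has $V_*\le4\gamma^2(1-\gamma^2)$ for $\gamma>1/\sqrt2$. Adding $y^2$ to the basis can therefore give an unbounded gain, although it gave less than one percent in the simulations of Nabi, Guo and Liu (2026).

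### 5.2 Hardy boxes

Let $Z,A,M,Y\in\{0,1\}$ and $g=y$. A *Hardy box* satisfies $Q_{01,1}y=1$ and $Q_{10,0}y=Q_{11,1}y=0$. Its *Hardy probability* is $p=q(1\mid0)\,Q_{01,0}y$. Classical boxes have $p=0$. Measurements on entangled states reach at most $(5\sqrt5-11)/2\approx0.090$ (Hardy, 1993; Rabelo et al., 2012).

**Lemma 1** (Hardy threshold). *Every Hardy box with $p>1/9$ beats the experiment, and some Hardy box with $p=1/9$ does not. There is a macroscopically local Hardy box with $p=1/6$.*

Appendix S2 contains the proof. With all variables binary, the boxes that never beat the experiment thus form a set strictly between the quantum and the macroscopically local correlations. At the box with $p=1/6$, a gain requires treatment assignment to depend on $A$.

## 6 Concluding Remarks

Verma constraints can make an observational study more precise than the corresponding experiment, but only at laws that neither a latent variable nor a quantum state can produce. This yields a diagnostic, since $\sigma^2$ is identified. A projection estimator whose estimated variance lies significantly below $\sigma^2/n$ signals either an overfitted variance estimate or a false latent-variable DAG.

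Our results have three limits. The variables preceding $Y$ are discrete. The targets are means under interventions on $M$; the front-door mean $\mathbb E[Y(a)]$ is a design-dependent combination of these and has a different benchmark. Finally, the Napkin constraint is not of the form (1), and we have not determined its threshold.

## References

Carmi, A. and Cohen, E. (2019). Relativistic independence bounds nonlocality. *Sci. Adv.* 5. arXiv:1806.03607.

Carmi, A. and Moskovich, D. (2015). Tsirelson's bound prohibits communication through a disconnected channel. arXiv:1507.07514.

Chen, S.-L., Budroni, C., Liang, Y.-C. and Chen, Y.-N. (2016). Natural framework for device-independent quantification of quantum steerability, measurement incompatibility, and self-testing. *Phys. Rev. Lett.* 116.

Cirel'son, B. S. (1980). Quantum generalizations of Bell's inequality. *Lett. Math. Phys.* 4.

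Clauser, J., Horne, M., Shimony, A. and Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.

Gill, R. D. (2023). Optimal statistical analyses of Bell experiments. arXiv:2209.00702.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Hardy, L. (1993). Nonlocality for two particles without inequalities for almost all entangled states. *Phys. Rev. Lett.* 71.

Kadison, R. V. (1952). A generalized Schwarz inequality and algebraic invariants for operator algebras. *Ann. of Math.* 56.

Landau, L. J. (1988). Empirical two-point correlation functions. *Found. Phys.* 18.

Liu, L., Shahn, Z., Robins, J. M. and Rotnitzky, A. (2021). Efficient estimation of optimal regimes under a no direct effect assumption. *J. Amer. Statist. Assoc.* 116.

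Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Navascués, M. and Wunderlich, H. (2010). A glance beyond the quantum model. *Proc. R. Soc. A* 466.

Pawłowski, M. et al. (2009). Information causality as a physical principle. *Nature* 461.

Pisier, G. and Shlyakhtenko, D. (2002). Grothendieck's theorem for operator spaces. *Invent. Math.* 150.

Pompili, M. and Budroni, C. (2026). Bounding single-copy information causality violations. arXiv:2610.32783.

Popescu, S. and Rohrlich, D. (1994). Quantum nonlocality as an axiom. *Found. Phys.* 24.

Rabelo, R., Law, Y. Z. and Scarani, V. (2012). Device-independent bounds for Hardy's experiment. arXiv:1205.3280.

Renou, M.-O., Rosset, D., Martin, A. and Gisin, N. (2017). On the inequivalence of the CH and CHSH inequalities due to finite statistics. *J. Phys. A* 50.

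Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. UAI.*

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

---

# Supplementary Materials

## S1 Proofs for the Main Results

### S1.1 Proof of Proposition 1

Formula (4) holds throughout the model, so every $\varphi_h$ is an influence function. Let $\varphi^*$ be the element of least norm in the closure of the affine space $\{\varphi_h\}$. It is also an influence function, and it is orthogonal to $\varphi_h$ whenever $h$ is a splitting of $0$. For the first assertion it suffices to show that $\varphi^*$ lies in the tangent space.

*Step 1: conditions satisfied by $\varphi^*$.* Let $\mathcal S$ consist of the mean-zero $s\in L^2(\mathbb P)$ with
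$$
\mathbb E[s\mid H_{j-1},Z_j]=\mathbb E[s\mid H_{j-1}]\ \text{ for all }j,\qquad \mathbb E[s\mid H_K,M]=\mathbb E[s\mid H_K].
$$
This closed subspace has finite codimension and contains every $\varphi_h$. Write $s_m$ for $s$ evaluated at $M=m$, and $\mathbb E_m$ for expectation under $\mathbb P_m$.

For bounded $s\in\mathcal S$ and small $t$, the law $(1+ts)\mathbb P$ has design $\lambda$. Its post-fixing laws are therefore $(1+ts_m)\mathbb P_m$. The right side of (4) equals $\sum_m\mathbb E_m[h_m^{H_K}(Y)/\Lambda_K]$, and differentiating it gives
$$
\mathbb E[\varphi_hs]=\sum_m\mathbb E_m\big[h^{H_K}_m(Y)\,s_m/\Lambda_K\big]. \tag{S1}
$$
This holds for splittings of $0$ as well, and it extends to all $s\in\mathcal S$ by continuity.

Fix an incomplete history $v$, values $z\neq z'$ and $k\in\mathcal F_m$. Construct a splitting of $0$ by placing $k$ on $vz$ and $-k$ on $vz'$, both in coordinate $m$, and dividing in proportion to $\lambda$ at all later stages. Applying (S1) to these splittings shows that $s=\varphi^*$ satisfies
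$$
\mathbb E_m[k(Y)s_m\mid H_{j-1},Z_j]\ \text{ does not depend on }Z_j,\quad\text{for all }j,\ m\text{ and }k\in\mathcal F_m. \tag{S2}
$$
Let $\mathcal T_0$ be the closed subspace of $L^2(\mathbb P)$ defined by (S2). Thus $\varphi^*\in\mathcal T:=\mathcal T_0\cap\mathcal S$.

*Step 2: bounded elements of $\mathcal T$ are scores.* For such $s$, the conditional mean of $k(Y)$ given $(H_{j-1},Z_j)$ under $(1+ts_m)\mathbb P_m$ is
$$
\frac{Q_{H_{j-1},m}k+t\,\mathbb E_m[k(Y)s_m\mid H_{j-1},Z_j]}{1+t\,\mathbb E_m[s_m\mid H_{j-1},Z_j]} .
$$
By (S2), applied to $k$ and to $1$, this does not depend on $Z_j$. Hence $(1+ts)\mathbb P$ stays in the model.

*Step 3: bounded elements are dense in $\mathcal T$.* A dense linear subspace meets every closed subspace of finite codimension densely. This settles the mean-scale model, where $\mathcal T$ has finite codimension in $L^2(\mathbb P)$. In the full model, it reduces the claim to density in $\mathcal T_0$.

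There, by (1), condition (S2) says that $D_js_m=0$ for all $j$ and $m$, where
$$
D_j=\mathbb E_m[\,\cdot\mid Y,H_{j-1},Z_j]-\mathbb E_m[\,\cdot\mid Y,H_{j-1}].
$$
The $D_j$ are mutually orthogonal projections in $L^2(\mathbb P_m)$, because they are increments of one filtration. So $\mathrm{Id}-\sum_jD_j$ projects onto their common kernel, and it preserves boundedness. Applying it to truncations of each $s_m$ proves density. Hence $\varphi^*$ lies in the tangent space.

*Step 4: optimizing the design.* The terms of (5) are martingale increments. Therefore $\mathbb E\varphi_h^2=W_\varnothing$, where
$$
W_v=\sum_m\frac{\sigma^2_{v,m}(h^v_m)}{\lambda(m\mid v)}\quad\text{or}\quad
W_v=\sum_z\frac{\operatorname{Var}_{vz}\mu_{vzL}(h^{vz})+\mathbb E_{vz}W_{vzL}}{\lambda(z\mid v)},
$$
according as $v$ is complete or not. Choices at different histories of the same length can be made separately. By Neyman allocation, the infimum of $\sum_ix_i^2/\lambda_i$ over positive probability vectors is $(\sum_i|x_i|)^2$. Backward induction shows that, given $h^v$, the infimum of $W_v$ over all later splittings and design probabilities is $N_v(h^v)^2$. ∎

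### S1.2 Proof of Theorem 1

Write $\sigma_v=\sigma_{v,m_0}(g)$. By (1), for every $z$,
$$
\sigma_v^2=\operatorname{Var}_{vz}(Q_{vzL,m_0}g)+\mathbb E_{vz}\sigma_{vzL}^2 . \tag{S3}
$$
Assigning all of $g$ to one value of $z$ shows, by induction, that $N_v(g)\le\sigma_v$. Hence $V_*\le\sigma^2$.

*No contradiction implies no gain.* We claim that for all $v$ and $h\in\mathcal F$,
$$
\sigma_vN_v(h)\ \ge\ \operatorname{Cov}_{Q_{v,m_0}}(g,h_{m_0})+\sum_{m\ne m_0}U^m_v(h_m). \tag{S4}
$$
For complete $v$ this is Cauchy–Schwarz in coordinate $m_0$. For incomplete $v$,
$$
\begin{aligned}
\sigma_vN_{vz}(h)&\ge\operatorname{Cov}_{vz}\big(Q_{vzL,m_0}g,\ \mu_{vzL}(h)\big)+\mathbb E_{vz}[\sigma_{vzL}N_{vzL}(h)]\\
&\ge\operatorname{Cov}_{Q_{v,m_0}}(g,h_{m_0})+\sum_{m\ne m_0}U^m_{vz}(h_m).
\end{aligned}
$$
The first line is Cauchy–Schwarz with (S3). The second uses the induction hypothesis and the law of total covariance. Apply this to each term of a decomposition $h=\sum_zh^z$, sum over $z$, and take the infimum. This proves (S4).

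If $U^m_\varnothing(0)\ge0$ for all $m\ne m_0$, then (S4) with $h=g$ gives $\sigma N_\varnothing(g)\ge\sigma^2$. So $V_*=\sigma^2$.

*A contradiction implies a gain.* Fix $m\neq m_0$. Let $g\oplus k$ have $g$ in coordinate $m_0$, $k$ in coordinate $m$, and zero elsewhere. We claim that for every real $u>U_v^m(k)$,
$$
N_v(g\oplus tk)^2\le\sigma_v^2+2tu\qquad\text{for all small }t>0. \tag{S5}
$$
For complete $v$, the left side is $\sigma_v^2+2tU_v^m(k)+O(t^2)$, so (S5) holds.

Now let $v$ be incomplete, and first suppose $u>U^m_{vz}(k)$. Choose real numbers $u_l>U^m_{vzl}(k)$ with
$$
u':=\operatorname{Cov}_{vz}(Q_{vzL,m_0}g,\;Q_{vzL,m}k)+\mathbb E_{vz}u_L<u .
$$
The induction hypothesis and (S3) give $N_{vz}(g\oplus tk)^2\le\sigma_v^2+2tu'+O(t^2)$. Thus (S5) holds with $N_{vz}$ in place of $N_v$.

Next suppose $u>U^m_v(k)$. Choose $k_z$ with $\sum_zk_z=k$, and real $u_z>U^m_{vz}(k_z)$ with $\sum_zu_z\le u$. Let $J$ be the number of values of $z$. Split $g\oplus tk$ into the pieces $J^{-1}(g\oplus Jtk_z)$. Homogeneity and Jensen's inequality give, for small $t$,
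$$
N_v(g\oplus tk)^2\le\frac1J\sum_zN_{vz}(g\oplus Jtk_z)^2\le\sigma_v^2+2t\sum_zu_z .
$$
This proves (S5). If $U_\varnothing^m(0)<0$, apply (S5) at the root with $k=0$ and some $u<0$. It yields $V_*<\sigma^2$. ∎

### S1.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Adding a constant to $k$ does not change $U_v^m(k)$, so it suffices to consider $k=ty$. We show by induction that $U^m_v(ty)=\max_{\kappa\in I_v}t\kappa$ as long as no intersection at or after $v$ is empty. This is clear for complete $v$, and it is preserved by the step defining $U^m_{vz}$.

Suppose $\bigcap_zI_{vz}$ is nonempty. Every $\kappa$ in it gives the lower bound $U_v^m(ty)\ge t\kappa$. Assigning all of $ty$ to the $z$ that supplies the relevant endpoint gives equality.

If the intersection is empty, two of the intervals are disjoint. Adding large opposite multiples of $y$ to the two corresponding $k_z$ shows that $U_v^m\equiv-\infty$. This value propagates to the root, because all histories have positive probability. Theorem 1 completes the proof. ∎

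*Corollary 2.* For bounded $g$ and $k$ define the bilinear form
$$
\kappa_v(g,k)=\operatorname{Re}\omega_v(F_{m_0}g\cdot F_mk)-(Q_{v,m_0}g)(Q_{v,m}k).
$$
Kadison's inequality states that $(Fk)^2\le F(k^2)$ for unital positive $F$ and real $k$. Together with Cauchy–Schwarz for the state $\omega_v$, it gives
$$
|\kappa_v(g,k)|\le\sigma_{v,m_0}(g)\,\sigma_{v,m}(k).
$$
Each $Q_{v,m}$ is bounded by a multiple of $Q_m$, so $\kappa_v$ extends continuously to square-integrable $g$ and $k$. By (3), for every $z$,
$$
\kappa_v(g,k)=\operatorname{Cov}_{vz}(Q_{vzL,m_0}g,\;Q_{vzL,m}k)+\mathbb E_{vz}\kappa_{vzL}(g,k).
$$
Induction and linearity in $k$ now give $U_v^m(k)\ge\kappa_v(g,k)$. In particular $U^m_\varnothing(0)\ge0$, and Theorem 1 yields $V_\lambda\ge\sigma^2$. The bound on the ratio follows because (2) gives $V_\lambda^{\rm np}\le\sigma^2/\epsilon$.

For sharpness take $K=1$, binary $Z$ and $M$, $m_0=0$ and $g=y$. Let $Y(0)=Y(1)=U$ be a fair sign. Let $A=U$ when $Z=0$, and let $A$ be an independent fair sign when $Z=1$. Set $\mathbb P(Z=0)=\eta$ and assign $M=0$ with constant probability $\epsilon$. Then $V^{\rm np}_\lambda=\eta+(1-\eta)/\epsilon$. The splitting
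$$
h^0=(1-\epsilon)(y,-y),\qquad h^1=(\epsilon y,\,(1-\epsilon)y)
$$
has $\mathbb E\varphi_h^2=1/(1-\eta)$. Let $\eta\to0$. ∎

### S1.4 Proof of Theorem 2

Rescale $g$ and $k$ to unit variance, and let $I_z=[c_z-r_z,\,c_z+r_z]$. Write $N_z(s,t)=N_z(sg\oplus tk)$. Expanding the definition gives
$$
N_z(s,t)^2=s^2+t^2+2st\,c_z+2|st|\,r_z=\max_{\kappa\in I_z}(s^2+t^2+2st\kappa). \tag{S6}
$$
If $\delta=0$, both assertions follow from Theorem 1 and Corollary 1. So assume $\delta>0$. Put $\beta_1=\arccos\kappa_-$ and $\beta_2=\arccos\kappa_+$, so that $\beta_2-\beta_1=\delta$.

*Upper bound.* Let $z_1$ attain $\kappa_-$ and $z_2$ attain $\kappa_+$. These values are distinct, since $\kappa_->\kappa_+$. For $t\ge0$, give $z_1$ the coefficients $(\frac12,-t)$, give $z_2$ the coefficients $(\frac12,t)$, and give zero to all other strata. By (S6),
$$
N_{z_1}(\tfrac12,-t)=\big|t-\tfrac12e^{-i\beta_1}\big|,\qquad
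N_{z_2}(\tfrac12,t)=\big|t-\tfrac12e^{i(\pi-\beta_2)}\big| .
$$
The two complex points subtend the angle $\pi-\delta<\pi$ at the origin, and this angle contains the positive real axis. The segment joining them therefore meets $[0,\infty)$. Choose $t$ at a meeting point. The two distances then add up to the length of the segment, which is $\cos(\delta/2)$.

*Lower bound.* In the equality case, every splitting has the form $s_zg\oplus t_zk$ up to constants, with $\sum_zs_z=1$ and $\sum_zt_z=0$. Put $\bar\beta=(\beta_1+\beta_2)/2$. In $\mathbb R^3$, take unit vectors $e_0$ and $e_1$ at angles $\delta/2$ and $\bar\beta$ from a unit vector $e$. As $e_1$ rotates about $e$, the inner product $\langle e_0,e_1\rangle$ takes every value in
$$
[\cos(\bar\beta+\delta/2),\ \cos(\bar\beta-\delta/2)]=[\kappa_+,\kappa_-].
$$
Each $I_z$ meets this interval, since its lower endpoint is at most $\kappa_-$ and its upper endpoint is at least $\kappa_+$. For given $z$, choose the rotation so that $\langle e_0,e_1\rangle\in I_z$. Then (S6) gives
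$$
N_z(s_z,t_z)\ge\|s_ze_0+t_ze_1\|\ge\langle e,\,s_ze_0+t_ze_1\rangle=s_z\cos(\delta/2)+t_z\cos\bar\beta .
$$
Summing over $z$ yields $\sqrt{V_*}\ge\cos(\delta/2)$. ∎

### S1.5 Proof of Theorem 3

(a) Take $k=b_1$. Within stratum $z$, write $x_m=Q_{zA,m}b_m$ and $s_m=\sigma_{zA,m}(b_m)$. Then $\mathbb E_z[x_m^2+s_m^2]=Q_mb_m^2\le1$. With $\nu=(Q_0b_0)(Q_1b_1)$, we obtain
$$
\begin{aligned}
(C_{00}+C_{01})^2&\le\mathbb E_0[(x_0+x_1)^2+(s_0-s_1)^2]\le2+2(\nu+c_0-r_0),\\
(C_{10}-C_{11})^2&\le\mathbb E_1[(x_0-x_1)^2+(s_0-s_1)^2]\le2-2(\nu+c_1+r_1).
\end{aligned}
$$
The left sides sum to at least $S^2/2$. Hence
$$
(c_0-r_0)-(c_1+r_1)\ge S^2/4-2>0 .
$$
This forces $\sigma\,\sigma_1(b_1)>0$, since otherwise all $c_z$ and $r_z$ would vanish. Because $\sigma\,\sigma_1(b_1)\le1$, we get $\kappa_--\kappa_+\ge S^2/4-2$. The formula for a difference of sines gives $\kappa_--\kappa_+\le2\sin(\delta/2)$. So $\sin(\delta/2)\ge S^2/8-1$, and Theorem 2 gives the bound. Equation (6), with $S=4\gamma$, gives equality.

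(b) A quantum box does not beat the experiment, by Corollary 2. Conversely, suppose that the box does not beat the experiment. By Theorem 2, the intervals $I_z$ share a point $\kappa$. Take $f_z(a)=a$ and $b_m(y)=y$. Uniformity gives $Q_{za,m}y=aC_{zm}$, so for every $z$,
$$
|\kappa-C_{z0}C_{z1}|\le\sqrt{(1-C_{z0}^2)(1-C_{z1}^2)} .
$$
By a Schur complement, the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $C_{z0},C_{z1},\kappa$ is positive semidefinite.

We finish with Tsirelson's construction. Fix unit vectors $e_0,e_1\in\mathbb R^3$ with inner product $\kappa$. For each $z$ there is a unit vector $n_z\in\mathbb R^3$ with $\langle n_z,e_m\rangle=C_{zm}$. Let $\tau$ be the vector of Pauli matrices. Put $F_m1=\mathrm{Id}$ and $F_my=e_m\cdot\tau$. Let $\omega_{za}$ have density matrix $(\mathrm{Id}+a\,n_z\cdot\tau)/2$, and let $\omega_\varnothing$ have density matrix $\mathrm{Id}/2$. Then (3) holds. ∎

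### S1.6 Proof of Theorem 4

We need a decomposition of bilinear forms. The argument is known in operator space theory; see Pisier and Shlyakhtenko (2002).

**Lemma 2.** *Let $b$ be a bilinear form on a product of two finite-dimensional real spaces, each carrying Hilbertian seminorms $|\cdot|_0$ and $|\cdot|_1$. Suppose $|b(g,k)|\le|g|_0|k|_0+|g|_1|k|_1$ for all $g,k$. Then $b=b^0+b^1$, where the $b^z$ are bilinear and $|b^z(g,k)|\le|g|_z|k|_z$.*

*Proof.* We may assume that the seminorms are norms. Otherwise add $\varepsilon$ times a squared Euclidean norm to their squares, and take a subsequential limit as $\varepsilon\to0$.

Let $\|\cdot\|_z$ be the trace norm on the tensor product induced by $|\cdot|_z$. Take a tensor $w$ of rank $r$. Its two singular value decompositions give $w=\sum_{i\le r}g_i\otimes k_i=\sum_{i\le r}g_i'\otimes k_i'$, with
$$
\sum_i|g_i|_0^2=\sum_i|k_i|_0^2=\|w\|_0,\qquad \sum_i|g'_i|_1^2=\sum_i|k'_i|_1^2=\|w\|_1 .
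$$
Both representations have minimal length. So, viewing the lists as rows, $g'=gT$ and $k'=kT^{-\top}$ for an invertible matrix $T$.

Write $T=O_1DO_2^\top$ with $O_1,O_2$ orthogonal and $D$ positive diagonal. Multiply the unprimed lists by $O_1$ and the primed lists by $O_2$. This preserves $w$ and the four sums of squares. Now $g_i'=D_{ii}g_i$ and $k_i'=k_i/D_{ii}$, so
$$
|b(w)|\le\sum_i|g_i|_0|k_i|_0+\sum_i|g_i'|_1|k_i'|_1\le\|w\|_0+\|w\|_1 .
$$
By Hahn–Banach, the functional $(w,w)\mapsto b(w)$ extends to all pairs $(w_0,w_1)$ and remains bounded by $\|w_0\|_0+\|w_1\|_1$. Its two components are $b^0$ and $b^1$. ∎

*Proof of the theorem.* Take $m_0=0$. For a function $k$ attached to treatment $m$, put $|k|_z^2=\mathbb E_z\sigma^2_{zA,m}(k)$. Restricting Step 4 of Appendix S1.1 to $A$-blind designs replaces $N_z$ by
$$
\bar N_z(h)^2=\operatorname{Var}_z\mu_{zA}(h)+(|h_0|_z+|h_1|_z)^2 .
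$$
Put $\bar U_z(k)=c_z(g,k)+|g|_z|k|_z$. Cauchy–Schwarz and direct expansion give, for $t\downarrow0$,
$$
\sigma\bar N_z(h)\ge\operatorname{Cov}_{Q_0}(g,h_0)+\bar U_z(h_1),\qquad
\bar N_z(g\oplus tk)^2=\sigma^2+2t\bar U_z(k)+O(t^2).
$$
If $\bar U_0(k)+\bar U_1(-k)\ge0$ for all $k$, the first relation shows that no $A$-blind design has $V_\lambda<\sigma^2$. If this sum is negative for some $k$, the second relation shows that the splitting $\frac12(g\oplus\pm tk)$ achieves $V_\lambda<\sigma^2$ for some $A$-blind design. Hence there is no gain for any $g$ exactly when
$$
|c_0(g,k)-c_1(g,k)|\le|g|_0|k|_0+|g|_1|k|_1\qquad\text{for all }g,k. \tag{S7}
$$
This condition is symmetric in the two treatments, so it also covers $m_0=1$.

Suppose the box is macroscopically local. The regression of $G'_m(k)$ on the variables $G_z(\cdot)$ is $G_z(a\mapsto Q_{za,m}k)$, and the residual has standard deviation $|k|_z$. Therefore
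$$
\big|\operatorname{Cov}(G_0'(g),G_1'(k))-c_z(g,k)\big|\le|g|_z|k|_z ,
$$
and the triangle inequality gives (S7).

Conversely, assume (S7). Lemma 2 provides bilinear forms $d_z$ with $c_0+d_0=c_1+d_1$ and $|d_z(g,k)|\le|g|_z|k|_z$. Fix $z$, and take a centered Gaussian family $G_z$ with covariance $\operatorname{Cov}_z$. Independently take centered Gaussian families $R_0(g)$ and $R_1(k)$, linear in their arguments, with variances $|g|_z^2$ and $|k|_z^2$ and cross-covariance $d_z(g,k)$. The bound on $d_z$ makes this a valid covariance. Define
$$
G'_m(k)=G_z(a\mapsto Q_{za,m}k)+R_m(k).
$$
For each $m$, the pair $(G_z,G'_m)$ has the required covariances. The joint law of $(G_0',G_1')$ does not depend on $z$, by (1) and because $c_z+d_z$ does not. Join the two constructions by making $G_0$ and $G_1$ conditionally independent given $(G'_0,G'_1)$. The result is the required Gaussian model. ∎

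## S2 Proofs for the Illustrative Examples

*Proof of Lemma 1.* Write $x_m=Q_{zA,m}y$. Shifting both intervals of Corollary 1 by $(Q_0y)(Q_1y)$ does not affect whether they meet. The shifted endpoints in stratum $z$ are
$$
\mathbb E_z\Big[x_0x_1\pm\sqrt{x_0(1-x_0)\,x_1(1-x_1)}\Big].
$$
For $z=1$, one of $x_0,x_1$ vanishes at each value of $A$. That interval is therefore $\{0\}$.

For $z=0$, the value $A=1$ contributes $p$ to both endpoints. At $A=0$, write $x_m=\cos^2\alpha_m$ with $\alpha_m\in[0,\pi/2]$, and put $t=\cos(\alpha_0+\alpha_1)$. The lower integrand is $t\cos\alpha_0\cos\alpha_1$. It is nonnegative if $t\ge0$, and at least $t(1+t)/2\ge-1/8$ if $t<0$. Since $q(0\mid0)\le1-p$, the lower endpoint is at least $p-(1-p)/8$. This is positive when $p>1/9$, so the intervals are disjoint and the box beats the experiment.

For the remaining assertions, consider the following Hardy box, where $0<p\le1/3$.

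| $(z,a)$ | $q(a\mid z)$ | $x_0$ | $x_1$ |
|---|---|---|---|
| $(0,0)$ | $1-p$ | $1/4$ | $1/4$ |
| $(0,1)$ | $p$ | $1$ | $1$ |
| $(1,0)$ | $1/2$ | $0$ | $(1+3p)/2$ |
| $(1,1)$ | $1/2$ | $(1+3p)/2$ | $0$ |

It satisfies (1), with $Q_0y=Q_1y=(1+3p)/4$. At $p=1/9$ the shifted interval for $z=0$ is $[0,1/3]$. This meets $\{0\}$, so the box does not beat the experiment.

Since $Y$ is binary, (S7) need only be checked for $g=k=y$. At $p=1/6$ its left side is $\frac16+\frac56\cdot\frac1{16}=\frac7{32}$. Its right side is $\frac56\cdot\frac3{16}+\frac3{32}=\frac8{32}$. So (S7) holds, and the box is macroscopically local. ∎
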